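\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Optimal Exponent for Approximation of Grassmann Zonoids and Uniform Approximation by Determinantal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cosine transform of a probability measure on the sphere $S^d$ can be approximated uniformly, with error $O(n^{-\frac12-\frac{3}{2d}})$, using a measure with $n$ atoms. This is the optimal rate for approximating zonoids by zonotopes. We determine the optimal exponent for the same problem on every Grassmannian of $\R^{d+1}$. Although the manifold of $j$-planes has dimension $j(d+1-j)$, the exponent is $\frac12+\frac{3}{2d}$ for every $j$. We obtain discrete Crofton formulas, sparse formulas for all projection functions of a zonoid, and uniform approximation rates for shallow ReLU$^k$ networks whose neurons are determinants. The main tool is a partition theorem for the over/under relation between transversal semialgebraic graphs, with an exponent that depends only on the ambient dimension.
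\end{abstract}

\section{Introduction}
A vector in $\Lambda^j\R^{d+1}$, $1\le j\le d$, is simple if it has the form $y_1\wedge\dots\wedge y_j$. The simple unit vectors form the oriented Grassmannian $G_j$, and we write $E_y$ for the $j$-plane determined by $y\in G_j$. A Grassmann zonotope is a Minkowski sum of finitely many segments $[-y,y]$ with $y$ simple, and a Grassmann zonoid is a Hausdorff limit of such sums (see \cite{BBLM}). Up to scaling, the support function of a Grassmann zonoid is
\begin{equation}
H_\tau(x)=\int_{G_j}|x\cdot y|\,d\tau(y)
\end{equation}
for a probability measure $\tau$. When $j=1$ we have $G_1=S^d$ and recover ordinary zonoids.

The restriction of $H_\tau$ to $G_j$ is the cosine transform of $\tau$. It is the integrand in Crofton's formula: for every $j$-dimensional rectifiable surface $\mathcal M$,
\begin{equation}\label{crofton}
\int_{G_j}\int_{E_y}\#\bigl(\mathcal M\cap(z+E_y^\perp)\bigr)\,dz\,d\tau(y)=\int_{\mathcal M}H_\tau(T_p\mathcal M)\,d\vol_j(p).
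\end{equation}
We ask how well an arbitrary $\tau$ can be replaced by a measure with $n$ atoms. That is, we study
\begin{equation}
\delta_j(n)=\sup_\tau\ \inf_{\tau'}\ \sup_{x\in G_j}|H_\tau(x)-H_{\tau'}(x)|,
\end{equation}
where $\tau$ and $\tau'$ are probability measures on $G_j$ and $\tau'$ is supported on at most $n$ points. By \eqref{crofton}, this is the error per unit area with which $n$ families of parallel flats can replace a Crofton integral for all surfaces at once.

The cases $j=1$ and $j=d$ are equivalent, and they form the classical problem of approximating zonoids by zonotopes. It arises in the work of Betke and McMullen \cite{BM} on estimating surface area from projections. Bourgain, Lindenstrauss and Milman \cite{BLM} proved the lower bound in
\begin{equation}\label{classical}
c(d)\,n^{-\frac12-\frac3{2d}}\le\delta_1(n)\le C(d)\,n^{-\frac12-\frac3{2d}}.
\end{equation}
Following \cite{BL}, the upper bound was proved by Matou\v sek \cite{Mat} for $d\ge4$ and by Siegel \cite{Sie} for $d=2,3$. In the complementary high-dimensional regime, Reis and Rothvoss \cite{RR} recently showed that $O(d/\delta^2)$ summands give relative error $\delta$.

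For $1<j<d$, applying \eqref{classical} in the space $\Lambda^j\R^{d+1}$ gives
\begin{equation}
\delta_j(n)\le Cn^{-\frac12-\frac{3}{2d'}},\qquad d'=\binom{d+1}{j}-1.
\end{equation}
Methods based on covering the parameter space, such as those of \cite{Mat,Sie,SX}, lead at best to $d'=\dim G_j=j(d+1-j)$. The dimension of the manifold also governs the cubature rates used to compute intrinsic volumes in \cite{SGL}. Our main result is that the correct value is $d'=d$.

\begin{theorem}\label{thm-zonoid}
Let $d\ge2$, $1\le j\le d$ and $\epsilon>0$. Then for all $n\ge2$,
\begin{equation}
c(d)\,(n\log n)^{-\frac12-\frac3{2d}}\le\delta_j(n)\le C(d,\epsilon)\,n^{-\frac12-\frac3{2d}+\epsilon}.
\end{equation}
\end{theorem}

For $3$-planes in $\R^6$, for example, the three values of $d'$ are $19$, $9$ and $5$. Theorem \ref{thm-zonoid} has the following consequence for ordinary zonoids, where $Z|E$ denotes the orthogonal projection of $Z$ onto $E$.

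\begin{corollary}\label{cor}
For every full-dimensional zonoid $Z\subset\R^{d+1}$ there are simple $j$-vectors $y^{(1)},\dots,y^{(n)}$ such that for all $x\in G_j$,
\begin{equation}
\Bigl|\vol_j(Z|E_x)-\sum_{i=1}^n|x\cdot y^{(i)}|\Bigr|\le C(d,\epsilon)\,n^{-\frac12-\frac3{2d}+\epsilon}\vol_j(Z|E_x).
\end{equation}
\end{corollary}

Approximating $Z$ by a zonotope and expanding its projection volumes uses about $n^j$ terms for the same accuracy.

Zonoid approximation is closely tied to shallow networks with activation function $\sigma_k(t)=\max(t,0)^k$. Theorem \ref{thm-zonoid} is essentially the case $k=1$ of the following Grassmannian counterpart of \cite[Theorem 2]{Sie}.

\begin{theorem}\label{thm-relu}
Let $d\ge2$, $1\le j\le d$, $k\ge1$ and $\epsilon>0$. For every probability measure $\tau$ on $G_j$ there is a probability measure $\tau'$ supported on at most $n$ points such that, for all $|\alpha|\le k-1$,
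\begin{equation}\label{main-bound}
\sup_{x\in G_j}\Bigl|D_x^\alpha\int_{G_j}\sigma_k(x\cdot y)\,d(\tau-\tau')(y)\Bigr|\le C(d,k,\epsilon)\,n^{-\frac12-\frac{2(k-|\alpha|)+1}{2d}+\epsilon}.
\end{equation}
Here the derivatives are taken in $\Lambda^j\R^{d+1}$. Conversely, for every $n\ge2$ there is a $\tau$ for which the left-hand side with $\alpha=0$ is at least $c(d,k)(n\log n)^{-\frac12-\frac{2k+1}{2d}}$ for every such $\tau'$.
\end{theorem}

To express this in terms of networks, let $\Omega$ be the unit ball in the space of $m\times j$ matrices, and consider the dictionary of determinantal neurons
\begin{equation}
\mathbb D=\bigl\{X\mapsto\sigma_k(\det(WX+B)):\ W\in\R^{j\times m},\ B\in\R^{j\times j},\ \|W\|,\|B\|\le1\bigr\}.
\end{equation}
For $j=1$ these are the usual neurons $\sigma_k(w\cdot X+b)$. Let $\Sigma_n(\mathbb D)$ be the set of $n$-term linear combinations from $\mathbb D$. Let $B_1(\mathbb D)$ be the closed symmetric convex hull of $\mathbb D$ in $W^{k-1}(L_\infty(\Omega))$, which is the unit ball of the variation space.

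\begin{theorem}\label{thm-net}
Let $j+m\ge3$, $0\le l\le k-1$ and $f\in B_1(\mathbb D)$. Then
\begin{equation}
\inf_{f_n\in\Sigma_n(\mathbb D)}\|f-f_n\|_{W^l(L_\infty(\Omega))}\le C(j,m,k,\epsilon)\,n^{-\frac12-\frac{2(k-l)+1}{2(j+m-1)}+\epsilon}.
\end{equation}
\end{theorem}

Thus the input has $jm$ variables, while the exponent is that of an ordinary network in $j+m-1$ variables.

These results determine exponents. Unlike \eqref{classical}, they leave a factor $n^\epsilon$ between the upper and lower bounds, and our argument does not cover $k=0$. The lower bounds concern the worst measure, and we do not claim that they hold for any particular $\tau$.

The dimension $d$ appears because the sign of $x\cdot y$ is a linking number. In an affine chart $\R^d$, the planes $E_y$ and $E_x^\perp$ become flats whose dimensions add up to $d-1$, and the sign records which flat passes over the other. We decompose this relation using a polynomial partition of $\R^d$ adapted to $\tau$.

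The idea of comparing heights against the zero set of a partitioning polynomial is due to Aronov and Sharir \cite{AS}, for lines in $\R^3$. Related reductions to lower-dimensional range searching in $\R^3$ appear in \cite{ES,AAEKS}. In higher dimensions the partition cuts the flats along curved boundaries, so we must find a class of curved objects that is preserved by the induction. Transversal Lipschitz graphs form such a class. Non-transversal pairs are then handled by a Whitney decomposition, using the fact that the derivative of $x\cdot y$ is small on them.

Section \ref{sec-geom} contains these geometric results. The theorems above are proved in Section \ref{sec-approx}.

\section{Geometric Lemmas}\label{sec-geom}
A rectangle in a product $X\times Y$ is a subset of the form $X'\times Y'$. We measure a relation by the cost of partitioning it into rectangles.

\begin{definition}
Let $X,Y$ be finite, $\Gamma\subset X\times Y$ and $0<q<1$. Then $\kappa_q(\Gamma)$ is the least constant such that, for all nonnegative measures $\mu$ on $X$ and $\nu$ on $Y$, there is a partition of $\Gamma$ into rectangles $R$ with
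\begin{equation}
\sum_R(\mu\times\nu)(R)^q\le\kappa_q(\Gamma)\,\bigl(\mu(X)\nu(Y)\bigr)^q.
\end{equation}
\end{definition}

A rectangle has $\kappa_q\le1$, and $\kappa_q$ is subadditive over disjoint unions. Moreover,
\begin{equation}\label{product}
\kappa_q(\Gamma_1\cap\Gamma_2)\le\kappa_q(\Gamma_1)\kappa_q(\Gamma_2).
\end{equation}
To see this, partition $\Gamma_1$, and then partition $\Gamma_2$ inside each resulting rectangle, using the restrictions of $\mu$ and $\nu$ to its sides. This is the usual multi-level construction from range searching.

A semialgebraic set has complexity at most $s$ if it is a Boolean combination of at most $s$ polynomial inequalities of degree at most $s$. The complexity of a map is that of its graph. By the Tarski--Seidenberg theorem, a first-order formula of bounded length in sets of bounded complexity defines a set of bounded complexity. We use this without further comment.

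\begin{definition}
Let $a,b\ge0$ with $a+b=d-1$, and write $\R^d=\R^a\times\R^b\times\R$. An $(a,b)$-system of slope $\eta<1$ and complexity $s$ consists of two finite indexed families $X$ and $Y$ of graphs
\begin{equation}
A=\{(u,f_A(u),h_A(u)):u\in\R^a\},\qquad B=\{(f_B(v),v,h_B(v)):v\in\R^b\}.
\end{equation}
Here all four maps are Lipschitz and semialgebraic of complexity at most $s$, and $f_A$ and $f_B$ are $\eta$-Lipschitz.
\end{definition}

By the contraction principle, each pair $(A,B)\in X\times Y$ has a unique crossing, that is, a point $(u,v)$ with $v=f_A(u)$ and $u=f_B(v)$. We denote it by $(u(A,B),v(A,B))$, and we say that $A$ is \emph{above} $B$ if $h_A(u)>h_B(v)$ there. Our first goal is the following lemma. Its exponent does not depend on $s$, and hence not on the number of parameters describing the graphs.

\begin{lemma}\label{lem-cross}
For each $d\ge1$ there is an $\eta_d>0$ with the following property. If $\frac d{d+1}<q<1$ and $a+b=d-1$, then every $(a,b)$-system of slope $\eta_d$ and complexity $s$ satisfies
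\begin{equation}
\kappa_q\bigl(\{(A,B):A\text{ is above }B\}\bigr)\le C(d,s,q).
\end{equation}
\end{lemma}

By reflecting the last coordinate, the same holds with ``below'' in place of ``above''. The proof uses three known results.

\begin{lemma}[Polynomial partitioning \cite{Guth,ST}]\label{lem-guth}
There is a constant $C_0=C_0(d,s)$ such that the following hold for all $D\ge1$.
\begin{enumerate}
\item Consider finitely many semialgebraic subsets of $\R^d$ of dimension at most $a<d$ and complexity at most $s$, with positive weights of sum $w$. There is a nonzero polynomial $P$ of degree at most $D$ such that each component of $\{P\ne0\}$ meets sets of total weight at most $C_0D^{a-d}w$.
\item If $\deg P\le D$, then $\{P\ne0\}$ has at most $C_0D^d$ components. A semialgebraic set of dimension $b$ and complexity at most $s$ meets at most $C_0D^b$ of them.
\end{enumerate}
\end{lemma}

The cited statements concern unweighted varieties. To get the form above, first pass to Zariski closures, which have the same dimension and bounded complexity. Then replace each variety by a number of distinct small translates proportional to its weight (up to a factor $2$), and let the translations tend to zero. The normalized partitioning polynomials converge along a subsequence. Their limit has the required property, because a compact connected subset of one of its components eventually lies in a single component.

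\begin{lemma}[Cylindrical decomposition, {\cite[Chapters 5 and 11]{BPR}}]\label{lem-cad}
Given $t$ polynomials of degree at most $D$, there is a partition of $\R^d$ into at most $Ct^C$ connected cells of complexity at most $C$, where $C=C(d,D)$, such that each polynomial has constant sign on each cell. Every cell meets every vertical line in a connected set. Two distinct cells occur in the same order on all vertical lines that meet both.
\end{lemma}

\begin{lemma}[Lipschitz cells, {\cite[Section 1]{KP}}]\label{lem-lip}
For each $a\ge1$ there is an $M$, depending only on $a$, with the following property. Every semialgebraic subset of $\R^a$ of complexity at most $s$ is a disjoint union of at most $C=C(a,s)$ cells. In one of $C$ fixed orthonormal coordinate systems, each cell is defined by at most $2a$ conditions of the form $u_i<\phi$, $u_i=\phi$ or $u_i>\phi$. Here $\phi:\R^{a-1}\to\R$ is an $M$-Lipschitz semialgebraic function of the other coordinates, of complexity at most $C$.
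\end{lemma}

This is the decomposition into L-regular cells with parameters, applied to the family of all sets of complexity at most $s$. The functions defining a cell are extended from their domains by the formula $\inf_w(\phi(w)+M|\cdot-w|)$. It is essential for us that $M$ is independent of $s$.

\begin{proof}[Proof of Lemma \ref{lem-cross}]
We use induction on $d$. Set $\eta_1=1/4$ and $\eta_d=\eta_{d-1}/(2+2M)$, where $M\ge1$ is a constant for which Lemma \ref{lem-lip} holds in all dimensions up to $d$.

\emph{Step 1: Locating the crossing.} Consider a system of slope $2\eta_d$ and complexity $s'$. Suppose that each $A\in X$ comes with a set $\Omega_A\subset\R^a$ of complexity at most $s'$. We claim that
\begin{equation}\label{locate}
\kappa_q\bigl(\{(A,B):u(A,B)\in\Omega_A\}\bigr)\le C(d,s',q).
\end{equation}
By symmetry, the same then holds for conditions of the form $v(A,B)\in\Omega_B$.

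If $a=0$ the relation is a rectangle, so no inductive hypothesis is needed when $d=1$. If $a\ge1$, apply Lemma \ref{lem-lip} to each $\Omega_A$. Split $X$ into boundedly many classes according to the number of cells, their coordinate systems and the types of their conditions. Since the families are finite, a condition $u_i=\phi_A$ can be replaced by $\phi_A-\delta<u_i<\phi_A+\delta$ for a small $\delta>0$. By \eqref{product}, subadditivity, and a permutation and reflection of the coordinates, it suffices to treat the relation
\begin{equation}\label{wall}
\phi_A(u')>u_a,\qquad u(A,B)=(u',u_a),
\end{equation}
where each $\phi_A$ is $M$-Lipschitz and of bounded complexity.

Define an $(a-1,b)$-system in $\R^{d-1}$ by
\begin{equation}
\tilde f_A(u')=f_A(u',\phi_A(u')),\qquad\tilde h_A=\phi_A,\qquad(\tilde f_B,\tilde h_B)=f_B.
\end{equation}
Its slope is at most $2\eta_d(1+M)=\eta_{d-1}$. We show that \eqref{wall} is exactly its ``above'' relation.

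Let $(\tilde u',\tilde v)$ be the crossing in the new system, and put $\tilde u=(\tilde u',\phi_A(\tilde u'))$ and $t=\tilde h_A(\tilde u')-\tilde h_B(\tilde v)$. The map $\Phi=f_B\circ f_A$ is $\lambda$-Lipschitz with $\lambda=4\eta_d^2$, and
\[
u-\Phi(u)=0,\qquad \tilde u-\Phi(\tilde u)=te_a.
\]
Hence $z=\tilde u-u-te_a$ satisfies $|z|\le\lambda|t|/(1-\lambda)$. It follows that
\begin{equation}
|\phi_A(u')-u_a-t|\le(1+M)|z|\le|t|/2.
\end{equation}
So $\phi_A(u')-u_a$ and $t$ have the same sign. Since $q>\frac{d-1}{d}$, the inductive hypothesis gives \eqref{locate}.

\emph{Step 2: The partition tree.} Now take a system as in the lemma, with measures $\mu$ and $\nu$. Pairs of measure zero can be covered by singletons at no cost, so we may assume that $\mu$ and $\nu$ are probability measures of full support. Adding a small positive constant to every $h_B$ removes all ties without changing the relation.

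We construct a tree whose nodes are open sets $U\subset\R^d$, each carrying subfamilies $X_U\subset X$ and $Y_U\subset Y$. The root is $\R^d$, with the families $X$ and $Y$. Write $w_U=\mu(X_U)\nu(Y_U)$. If $w_U>0$, let $P_U$ be the polynomial of degree at most $D$ which Lemma \ref{lem-guth} provides for $X_U$ with the weights $\mu$. Each component $O$ of $\{P_U\ne0\}$ gives a child $U'=U\cap O$, carrying those members of $X_U$ and $Y_U$ that meet $O$.

Lemma \ref{lem-guth} gives $\sum_{U'}w_{U'}\le C_0^2D^{a+b-d}w_U=C_0^2D^{-1}w_U$. By H\"older's inequality,
\begin{equation}
\sum_{U'}w_{U'}^q\le(C_0D^d)^{1-q}(C_0^2D^{-1}w_U)^q=C_0^{1+q}D^{d-(d+1)q}w_U^q.
\end{equation}
Since $q>d/(d+1)$, we can fix $D=D(d,s,q)$ so that the right-hand side is at most $w_U^q/2$. Then
\begin{equation}\label{level}
\sum_{U\text{ at depth }t}w_U^q\le2^{-t}.
\end{equation}
The positive values of $w_U$ are bounded below, so the tree is finite.

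\emph{Step 3: General position.} Apply a shear $(z,h)\mapsto(z-he,h)$, $e\in\R^{d-1}$, to the graphs, the nodes and the polynomials. For generic $e$, none of the new polynomials $P_U$ vanishes identically on a vertical line. Because the heights are Lipschitz, for small $e$ the new graphs form a system of slope $2\eta_d$, and its complexity is bounded in terms of $d$ and $s$. The crossings depend continuously on $e$ and there are no ties, so for small $e$ the relation is unchanged. We fix such an $e$ and keep the same notation.

\emph{Step 4: Partitioning the relation.} For a pair $(A,B)$, let $p\in A$ and $p'\in B$ be the two distinct points over the crossing. Let $U$ be the deepest node containing both, and let $t$ be its depth. Then $(A,B)\in X_U\times Y_U$, so $P_U$ is defined.

Apply Lemma \ref{lem-cad} to the $t+1$ polynomials at $U$ and its ancestors. The node $U$ and its children are unions of cells. The points $p$ and $p'$ lie in different cells $\Delta$ and $\Delta'$. Indeed, a cell containing both would contain a vertical segment. By Step 3, $P_U$ would be nonzero on that cell, and the cell would lie in a child of $U$.

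The pair $(\Delta,\Delta')$ determines whether $U$ is the deepest common node, and also whether $A$ is above $B$. Our relation is therefore a disjoint union, over the nodes $U$, of at most $C(t+1)^C$ relations of the form
\begin{equation}
\{(A,B)\in X_U\times Y_U:\ p\in\Delta\text{ and }p'\in\Delta'\}.
\end{equation}
Each of these has $\kappa_q\le C(d,s,q)$, by \eqref{locate} and \eqref{product}. By \eqref{level}, the total cost is at most $C\sum_{t\ge0}(t+1)^C2^{-t}\le C(d,s,q)$.
\end{proof}

To apply Lemma \ref{lem-cross} to arbitrary flats, we need to make their directions uniformly transversal. Let $S,T\subset\R^d$ be linear subspaces of dimensions $a$ and $b$, where $a+b=d-1$. Let $\theta(S,T)\in[0,1]$ be the $(d-1)$-volume spanned by an orthonormal basis of $S$ together with one of $T$.

We call a rectangle $\mathcal S\times\mathcal T$ of pairs of subspaces \emph{straight} if a single invertible linear map takes all $S\in\mathcal S$ and $T\in\mathcal T$ to graphs as in the definition of an $(a,b)$-system of slope $\eta_d$.

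\begin{lemma}\label{lem-whitney}
The set $\{(S,T):\theta(S,T)>0\}$ is a countable disjoint union of straight rectangles $W$ such that
\begin{equation}\label{whitney-sum}
\sum_W\theta_W^{2d}\le C(d),\qquad\text{where }\theta_W=\sup_W\theta.
\end{equation}
\end{lemma}

\begin{proof}
To each pair we associate the quadratic form
\begin{equation}
Q_{S,T}(z)=\dist(z,S)^2+\dist(z,T)^2\le2|z|^2.
\end{equation}
By polarization, $S$ and $T$ are orthogonal for $Q_{S,T}$. The eigenvalues of this form are $1\pm\cos\varphi_i$, where the $\varphi_i$ are the principal angles, together with $|a-b|$ eigenvalues $1$ and one eigenvalue $2$. Thus
\begin{equation}\label{detQ}
\det Q_{S,T}=2\theta(S,T)^2.
\end{equation}

For a positive definite form $Q$, write $|z|_Q=Q(z)^{1/2}$. Call two subspaces $\delta$-close for $Q$ if every vector $z$ in either one is within $Q$-distance $\delta|z|_Q$ of the other. Fix $\delta=\min(1/40,\eta_d/2)$. We first prove a stability property: if $Q=Q_{S,T}$ is definite and $S',T'$ are $\delta$-close to $S,T$ for $Q$, then
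\begin{equation}\label{stable}
Q/2\le Q_{S',T'}\le2Q.
\end{equation}

Let $\lambda=\max_{z\ne0}\dist(z,S')/|z|_Q$, where $\dist$ always denotes Euclidean distance. The Euclidean projection $s$ of $z$ onto $S$ has $|s|_Q\le3|z|_Q$. So there is an $s'\in S'$ with $|s-s'|_Q\le3\delta|z|_Q$, and
\[
\dist(z,S')\le\dist(z,S)+\dist(s-s',S')\le\dist(z,S)+3\lambda\delta|z|_Q.
\]
This gives $\lambda\le1+3\lambda\delta$, so $\lambda\le2$. Consequently, the Euclidean projection of $z$ onto $S'$ has $Q$-norm at most $4|z|_Q$. Since $\dist(\cdot,S)\le|\cdot|_Q$, the same argument gives $\dist(z,S)\le\dist(z,S')+4\delta|z|_Q$. So the distances to $S$ and $S'$ differ by at most $6\delta|z|_Q$. The same is true for $T$ and $T'$, and \eqref{stable} follows.

Next, choose a maximal family $\mathcal Q$ of definite forms $Q_{S,T}$ in which no two are within a factor $2$ of each other. For each $Q\in\mathcal Q$, split both Grassmannians into at most $C(d)$ sets whose members are pairwise $\delta/2$-close for $Q$. Keep those products of these sets that contain a pair $(S,T)$ with $Q_{S,T}$ within a factor $2$ of $Q$. The kept rectangles cover $\{\theta>0\}$.

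All pairs in a kept rectangle are $\delta$-close to $(S,T)$ for $Q_{S,T}$. Taking coordinates in a $Q_{S,T}$-orthonormal basis adapted to $S$ and $T$, we see that the rectangle is straight. By \eqref{stable}, the forms of all its pairs are within a factor $4$ of $Q$. In particular, $0<\theta^2\le C\det Q$ on the rectangle, by \eqref{detQ}.

If two kept rectangles intersect, then their members of $\mathcal Q$ are within a factor $16$ of each other. By compactness and $GL_d$-invariance, each kept rectangle therefore meets at most $C(d)$ others. Enumerate the rectangles and remove from each one those that precede it. What remains of each is a disjoint union of boundedly many rectangles, and these are our rectangles $W$.

It remains to bound $\sum_{Q\in\mathcal Q}(\det Q)^d$. If $\det Q\ge4^{-l}$, write $Q^{-1}=HH^T$, where the columns of $H$ are orthogonal. Their lengths are at least $2^{-1/2}$, and the product of the lengths is at most $2^l$. Round the entries of $H$ to multiples of a small constant $c(d)$. Since $\|H^{-1}\|\le\sqrt2$, two forms with the same rounded matrix are within a factor $2$, so rounding is injective on $\mathcal Q$. Grouping by the dyadic sizes of the columns, we count at most $C(l+1)^d2^{dl}$ rounded matrices. Hence the sum is at most $C\sum_{l\ge0}(l+1)^d2^{dl}4^{-dl}\le C(d)$.
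\end{proof}

\section{Approximation on the Grassmannian}\label{sec-approx}
In this section $C$ denotes a constant depending only on $d$, $k$ and $\epsilon$, and we assume that $\epsilon<1/2$. We write $y^\alpha$ for a monomial in the coordinates of $y\in\Lambda^j\R^{d+1}$, and we set
\[
\gamma_k=\frac12+\frac{2k+1}{2d}.
\]
As in \cite{Mat,Sie}, the upper bounds are obtained by repeatedly removing a fixed fraction of the atoms.

\begin{proposition}\label{prop}
There is an $N_0=N_0(d,k)$ with the following property. Let $\tau$ be a probability measure supported on $N\ge N_0$ points of $G_j$. Then there is a probability measure $\tau'$, supported on at most $7N/8$ of these points, such that for all $1\le i\le k$ and $|\alpha|\le k-1$,
\begin{equation}
\sup_{x\in G_j}\Bigl|\int y^\alpha\sigma_i(x\cdot y)\,d(\tau-\tau')(y)\Bigr|\le CN^{-\gamma_i+\epsilon}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm-zonoid} and \ref{thm-relu}]
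\emph{Upper bounds.} The derivative $D_x^\alpha\sigma_k(x\cdot y)$ is a constant multiple of $y^\alpha\sigma_{k-|\alpha|}(x\cdot y)$. These kernels are uniformly continuous, so we may assume that $\tau$ has finite support. We may also assume that $n\ge N_0$. Apply Proposition \ref{prop} until at most $n$ atoms remain. The errors are dominated by a geometric series, and summing them gives \eqref{main-bound}. Note that when $\tau$ has finite support, $\tau'$ is supported inside it. The upper bound in Theorem \ref{thm-zonoid} follows from $|x\cdot y|=\sigma_1(x\cdot y)+\sigma_1(-x\cdot y)$.

\emph{Lower bounds.} We embed ordinary ridge functions of $d$ variables into the Grassmannian problem. Let $e_0,e_1,p_1,\dots,p_{j-1}\in\R^{d+1}$ be orthonormal, and identify their orthogonal complement with $\R^{d-j}$. For $z=(z_0,z',z'')$ and $w=(\beta,w',w'')$ in $\R\times\R^{j-1}\times\R^{d-j}$, put
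\begin{equation}
x(z)=(z_0e_0+e_1+z'')\wedge\bigwedge_{i=1}^{j-1}(p_i+z_i'e_0),\qquad
y(w)=(e_0+\beta e_1+w'')\wedge\bigwedge_{i=1}^{j-1}(p_i-w_i'e_1).
\end{equation}
These simple vectors have norm at least $1$, and
\begin{equation}\label{embed}
x(z)\cdot y(w)=\det\begin{pmatrix}z_0+\beta+z''\cdot w''&-w'^T\\ z'&I\end{pmatrix}=z_0+w'\cdot z'+w''\cdot z''+\beta.
\end{equation}

Let $\mathcal B$ be the symmetric convex hull of the functions $\sigma_k(\omega\cdot z+b)$ on the unit ball $B^d$, where $\omega\in S^{d-1}$ and $|b|\le2$. Siegel and Xu \cite{SX} proved that $\mathcal B$ cannot be covered by $2^N$ balls in $L_2(B^d)$ of radius less than $cN^{-\gamma_k}$.

Given an element of $\mathcal B$, group its terms by the sign of the coefficient and by the position and sign of the largest coordinate of $\omega$ in absolute value. By \eqref{embed}, after a signed permutation of the coordinates of $z$, each of these $4d$ groups has the form
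\begin{equation}\label{group}
\lambda\int_{G_j}\sigma_k(x(z)\cdot y)\,d\tau(y),\qquad|\lambda|\le C,
\end{equation}
for a probability measure $\tau$.

Suppose that every $\tau$ can be approximated with error $\delta$ using $n$ atoms. By homogeneity in $x$, \eqref{group} is then within $C\delta$ of a function of the same form with $n$ atoms. Such functions are Lipschitz in $\lambda$, in the weights and in the atoms. So they have a uniform $n^{-\gamma_k-1}$-net with at most $2^{Cn\log n}$ elements. It follows that
\begin{equation}
\delta+n^{-\gamma_k-1}\ge c(n\log n)^{-\gamma_k}.
\end{equation}
This proves the lower bound in Theorem \ref{thm-relu} for large $n$, and hence for all $n\ge2$ by monotonicity. For Theorem \ref{thm-zonoid}, write $\sigma_1(t)=(|t|+t)/2$ in \eqref{group}. The linear terms range over a bounded subset of a fixed finite-dimensional space, which only multiplies the size of the net by $n^C$.
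\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Center $Z$ at the origin and write its support function as $\int|u\cdot v|\,d\rho(v)$. The volume formula for zonoids \cite[Section 5.3]{Sch} gives
\begin{equation}
\vol_j(Z|E_x)=\frac{2^j}{j!}\int|x\cdot(v_1\wedge\dots\wedge v_j)|\,d\rho(v_1)\cdots d\rho(v_j).
\end{equation}
Extending the right-hand side homogeneously to all simple $x$, we see that the assertion is invariant under invertible linear maps. By John's theorem we may assume that $B^{d+1}\subset Z\subset\sqrt{d+1}\,B^{d+1}$. Then $\vol_j(Z|E_x)$ is bounded above and below by positive constants. It equals $\lambda H_\tau(x)$ for some probability measure $\tau$, and averaging over $x$ shows that $\lambda\le C$. Now apply Theorem \ref{thm-zonoid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-net}]
Let $d+1=j+m$. By the Cauchy--Binet formula, $\det(WX+B)=x\cdot y$, where $x$ is the exterior product of the columns of $\binom XI$ and $y$ is that of the rows of $(W\ B)$. Here $x$ is a polynomial in $X$, and we have $1\le|x|\le C$ and $|y|\le C$. We may assume that $f$ is a finite combination of neurons with coefficients of $\ell^1$-norm at most $1$. Normalize the nonzero vectors $y$, and apply Theorem \ref{thm-relu} separately to the positive and the negative terms. The new atoms are among the old ones, so they correspond to elements of $\mathbb D$. Homogeneity and the chain rule give the estimate.
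\end{proof}

We turn to Proposition \ref{prop}. Write $F_x(y)=\sigma_k(x\cdot y)$. We need the following bound on the Kolmogorov widths of these functions, which is uniform in the underlying measure. Its proof is given at the end of the section.

\begin{lemma}\label{lem-width}
For every finitely supported probability measure $\mu$ on $G_j$ and every $r\ge1$, there is a subspace $V\subset L_2(\mu)$ with $\dim V\le r$ and
\begin{equation}
\sup_{x\in G_j}\dist_{L_2(\mu)}(F_x,V)\le Cr^{-\frac{2k+1}{2d}+\epsilon}.
\end{equation}
\end{lemma}

We also use the partial coloring theorem of Lovett and Meka. The version below follows from \cite{LM} by letting their tolerance tend to zero.

\begin{lemma}[\cite{LM}]\label{lem-LM}
Let $v_1,v_2,\dots\in\R^t$ be finitely many vectors, and let $\lambda_l\ge0$ satisfy $\sum_le^{-\lambda_l^2/16}\le t/16$. Then there is a $\chi\in[-1,1]^t$ with at least $t/2$ coordinates equal to $\pm1$ such that $|\chi\cdot v_l|\le\lambda_l|v_l|$ for all $l$.
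\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop}]
Write $\tau=\sum_ya_y\delta_y$. Following \cite{Sie}, we modify only the set $I$ of the $t=\lceil N/2\rceil$ lightest atoms, on which $a_y\le2/N$. Let $\mu$ be the uniform measure on $I$.

For $i=1,\dots,k$, let $V_i$ be the subspace given by Lemma \ref{lem-width} for $\sigma_i$, with $\epsilon/2$ in place of $\epsilon$ and with $r=\lfloor cN\rfloor$. Let $V$ be the span of the constants and the spaces $y^\alpha V_i$, $|\alpha|\le k-1$. If $c=c(d,k)$ is small and $N\ge N_0$, then $\dim V\le t/32$.

Fix an $N^{-\gamma_k}$-net of $G_j$ with at most $CN^C$ points. For each $x$ in the net and each $i$ and $\alpha$, write $y^\alpha\sigma_i(x\cdot y)=v(y)+e(y)$, where $v\in V$ and $\|e\|_{L_2(\mu)}\le CN^{\frac12-\gamma_i+\frac\epsilon2}$. The vector $(a_ye(y))_{y\in I}$ then has Euclidean norm at most $CN^{-\gamma_i+\epsilon/2}$.

Apply Lemma \ref{lem-LM} to these vectors with $\lambda=C\sqrt{\log N}$, and to the vectors $(a_yv(y))_{y\in I}$, for $v$ in a basis of $V$, with $\lambda=0$. After changing the sign of $\chi$ if necessary, at least $t/4$ of its coordinates equal $-1$. Set
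\begin{equation}
\tau'=\tau+\sum_{y\in I}\chi_ya_y\delta_y.
\end{equation}
This is a nonnegative measure with at most $7N/8$ atoms. It has the same integrals as $\tau$ on $V$, so in particular it is a probability measure. The required bound holds for $x$ in the net. Since the kernels are Lipschitz in $x$, it holds for all $x$.
\end{proof}

To prove Lemma \ref{lem-width}, we smooth $F_x$ by averaging over small rotations of $x$. The remainder will be a superposition of first derivatives of the kernel $\sigma_1(x\cdot y)$, and this is where the results of Section \ref{sec-geom} enter. For a square matrix $\Xi$ of size $d+1$, write $\Xi y=\frac d{dt}e^{t\Xi}y\big|_{t=0}$ for its action on $j$-vectors, and set
\begin{equation}
K_x^\Xi(y)=\mathbf 1_{\{x\cdot y>0\}}\,(x\cdot\Xi y).
\end{equation}

\begin{lemma}\label{lem-grad}
For every finitely supported probability measure $\mu$ on $G_j$ and every $r\ge1$, there is a subspace $V_0\subset L_2(\mu)$ of dimension at most $Cr$ such that, for all $x\in G_j$ and all $\Xi$,
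\begin{equation}
\dist_{L_2(\mu)}(K_x^\Xi,V_0)\le C\|\Xi\|\,r^{-\frac1{2d}+\epsilon}
\end{equation}
whenever $\Xi$ is skew-symmetric.
\end{lemma}

\begin{proof}
By linearity in $\Xi$, it suffices to treat each off-diagonal matrix unit separately and add the resulting subspaces. After relabeling coordinates, let $\Xi=e_1e_{d+1}^T$. Then $e^{t\Xi}$ fixes $\R^d\times\{0\}$ pointwise and translates the chart $\R^d\times\{1\}$ by $te_1$.

For suitably oriented orthonormal bases $y_1,\dots,y_j$ of $E_y$ and $z_1,\dots,z_m$ of $E_x^\perp$, we have
\[
x\cdot e^{t\Xi}y=\det(e^{t\Xi}y_1,\dots,e^{t\Xi}y_j,z_1,\dots,z_m).
\]
If $E_y$ or $E_x^\perp$ lies in $\R^d\times\{0\}$, this is independent of $t$, and $K_x^\Xi(y)=0$. We ignore such $x$ and $y$.

Otherwise, $E_y$ and $E_x^\perp$ meet the chart in flats $A_y=p+S_y$ and $B_x=p'+T_x$, of dimensions $a=j-1$ and $b=d-j$. Choose the bases so that $y_2,\dots,y_j\in S_y$ and $z_2,\dots,z_m\in T_x$. Then
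\begin{equation}\label{chart}
\begin{aligned}
x\cdot y&=c(y)c'(x)\det(p-p',y_2,\dots,y_j,z_2,\dots,z_m),\\
x\cdot\Xi y&=c(y)c'(x)\det(e_1,y_2,\dots,y_j,z_2,\dots,z_m),
\end{aligned}
\end{equation}
where the determinants are taken in $\R^d$ and $0<|c(y)|,|c'(x)|\le1$. In particular,
\begin{equation}\label{weight}
|K_x^\Xi(y)|\le\theta(S_y,T_x).
\end{equation}

Let $\nu$ be another finitely supported probability measure on $G_j$. The rectangles $W$ of Lemma \ref{lem-whitney} pull back to disjoint rectangles of pairs $(y,x)$ in the support of $\mu\times\nu$, which we also denote by $W$. On each $W$, a single linear map turns the flats $A_y$ and $B_x$ into an $(a,b)$-system of slope $\eta_d$ and complexity $C(d)$.

In the first line of \eqref{chart}, take $p$ and $p'$ to be the points over the crossing, and change to the standard bases of the two graphs. This shows that, on $W$, the number $x\cdot y$ is the product of a nonzero function of $y$, a nonzero function of $x$, the height difference at the crossing, and $\det(I-Df_B\,Df_A)$. The last factor is positive. Splitting $W$ according to the signs of the first two factors and applying Lemma \ref{lem-cross}, we obtain
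\begin{equation}
\kappa_q\bigl(W\cap\{x\cdot y>0\}\bigr)\le C.
\end{equation}
Here $q>d/(d+1)$ is chosen so that $1-1/q\le-1/d+2\epsilon$.

Partition each of these relations into rectangles $R$, using the restrictions of $\mu$ and $\nu$ to the sides of $W$. Give $R\subset W$ the weight $w_R=\theta_W^2(\mu\times\nu)(R)$. Since $2q/(1-q)>2d$, H\"older's inequality and \eqref{whitney-sum} give
\begin{equation}
\sum_Rw_R^q\le C\sum_W\theta_W^{2q}(\mu\times\nu)(W)^q\le C\Bigl(\sum_W\theta_W^{\frac{2q}{1-q}}\Bigr)^{1-q}\Bigl(\sum_W(\mu\times\nu)(W)\Bigr)^q\le C.
\end{equation}

The kernel $K_x^\Xi(y)$ vanishes outside the disjoint rectangles $R$. On each $R$ it is bilinear in $x$ and $y$, so it has rank at most $\binom{d+1}j$ there. By \eqref{weight}, its squared norm in $L_2(\mu\times\nu)$ over $R$ is at most $w_R$. Keeping only the $r$ heaviest rectangles gives an approximation of rank at most $Cr$, with squared error at most
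\[
C\sum_{i>r}i^{-1/q}\le\delta^2:=Cr^{-1/d+2\epsilon}.
\]
So for every $\nu$ there is an orthogonal projection $\Pi$ on $L_2(\mu)$ of rank at most $Cr$ such that
\begin{equation}
\int\langle(I-\Pi)K_x^\Xi,K_x^\Xi\rangle\,d\nu(x)\le\delta^2.
\end{equation}

This expression is affine in $\nu$ and in $\Pi$, and the set $\{0\le\Pi\le I,\ \tr\Pi\le Cr\}$ is compact and convex. By the minimax theorem, a single $\Pi$ in this set satisfies $\langle(I-\Pi)K_x^\Xi,K_x^\Xi\rangle\le\delta^2$ for all $x$. Let $V_0$ be the span of its eigenvectors with eigenvalue at least $1/2$. Then $\dim V_0\le2Cr$ and $\dist(K_x^\Xi,V_0)^2\le2\delta^2$ for all $x$.
\end{proof}

The next lemma handles the smoothed kernel. It reflects the small range of the cosine transform, which was determined by Alesker and Bernstein \cite{AB}. We give a direct proof of the version we need.

\begin{lemma}\label{lem-smooth}
Let $\varphi$ be a polynomial of degree at most $L\ge1$ in the entries of $g\in SO(d+1)$. Then the functions $\int\varphi(g)F_{gx}\,dg$, $x\in G_j$, span a space of dimension at most $CL^d$.
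\end{lemma}

\begin{proof}
We have $2\sigma_k(t)=t^k+t^{k+1}/|t|$, and the first term contributes only polynomials of degree $k$ in $y$. For the second term, let $P_x$ be the orthogonal projection onto $E_x$. Its restriction to $E_y$ has Jacobian $|x\cdot y|$, so
\begin{equation}\label{gauss}
\frac{(x\cdot y)^{k+1}}{|x\cdot y|}=\lim_{R\to\infty}(x\cdot y)^{k+1}\int_{E_y\cap\{|z|\le R\}}e^{-\pi|P_xz|^2}\,dz.
\end{equation}
Both sides are understood to be zero when $x\cdot y=0$, and the convergence is bounded.

Replace $x$ by $gx$, expand $(gx\cdot y)^{k+1}$ in the monomials $y^\alpha$, and integrate against $\varphi$. In polar coordinates $z=t\omega$, each truncated integral becomes a superposition of functions
\begin{equation}\label{span}
y\mapsto y^\alpha\int_{S^d\cap E_y}Y(\omega)\,d\omega,\qquad|\alpha|=k+1,
\end{equation}
where $Y(\omega)=\int\psi(g)e^{-\pi t^2|P_xg^{-1}\omega|^2}dg$ and $\psi$ is a polynomial of degree at most $L'=L+j(k+1)$.

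We claim that $Y$ is a spherical polynomial of degree at most $L'$. Let $e,e'$ be orthonormal, and let $\rho_s$ be the rotation through the angle $s$ in their plane. By invariance of Haar measure, $s\mapsto Y(\rho_s\omega)$ is a trigonometric polynomial of degree at most $L'$. Hence $Y$ is orthogonal to $(\omega\cdot(e+ie'))^l$ for all $l>L'$. These functions span the spherical harmonics of degree $l$, which proves the claim.

The functions \eqref{span} therefore lie in a fixed space of dimension at most $CL^d$. This space is closed under pointwise limits, so we may let $R\to\infty$ in \eqref{gauss}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-width}]
Since $|F_x|\le1$, it suffices to find a subspace of dimension at most $Cr$ and then rescale $r$. Let $L=\lceil r^{1/d}\rceil$. For $g\in SO(d+1)$, define $\vartheta\in[0,\pi]$ by $\cos\vartheta=\tr g/(d+1)$, so that $\vartheta$ is comparable to $\|g-I\|$. Consider the Jackson kernel
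\begin{equation}
\varphi(g)=c_L\Bigl(\frac{\sin(L\vartheta/2)}{\sin(\vartheta/2)}\Bigr)^{2(d+1)^2},\qquad\int\varphi(g)\,dg=1.
\end{equation}
It is a nonnegative polynomial in $g$ of degree at most $CL$. The set $\{\vartheta\le t\}$ has measure comparable to $t^{d(d+1)/2}$, so
\begin{equation}\label{moment}
\int\|g-I\|\,\varphi(g)\,dg\le C/L.
\end{equation}

Let $(JF)_x=\int\varphi(g)F_{gx}\,dg$. For $i\ge1$, each $(J^iF)_x$ is an average of functions $(JF)_{x'}$. By Lemma \ref{lem-smooth}, $F_x-((I-J)^kF)_x$ therefore lies in a fixed space of dimension at most $Cr$. It remains to approximate $((I-J)^kF)_x$.

Write $g_i=e^{\Xi_i}$, with $\Xi_i$ skew-symmetric and $\|\Xi_i\|\le C\|g_i-I\|$. For $t\in[0,1]^k$ put $x_t=e^{t_1\Xi_1}\cdots e^{t_k\Xi_k}x$. Since $\sigma_k^{(k-1)}$ is Lipschitz, we can write a $k$-fold difference as an integral of derivatives:
\begin{equation}\label{difference}
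((I-J)^kF)_x(y)=(-1)^k\int\!\!\int_{[0,1]^k}\mathbf 1_{\{x_t\cdot y>0\}}\,\partial_{t_1}\cdots\partial_{t_k}\bigl[(x_t\cdot y)^k\bigr]\,dt\ \prod_{i=1}^k\varphi(g_i)\,dg_i.
\end{equation}

Take $V_0$ from Lemma \ref{lem-grad}, and add to it the function $\sigma_1(x^0\cdot y)$ for one fixed $x^0\in G_j$. Put $\delta=r^{-1/(2d)+\epsilon}$. Every $x\in G_j$ equals $e^\Xi x^0$ for some skew-symmetric $\Xi$ with $\|\Xi\|\le C$, and then
\[
\sigma_1(x\cdot y)=\sigma_1(x^0\cdot y)-\int_0^1K^\Xi_{e^{s\Xi}x^0}(y)\,ds.
\]
So all the functions $y\mapsto\sigma_1(x\cdot y)$ are within $C\delta$ of $V_0$.

By the Leibniz rule, the derivative in \eqref{difference} is a sum of $k^k$ products of $k$ linear forms in $y$. A factor that receives the derivatives indexed by $\Lambda\subset\{1,\dots,k\}$ is bounded by $C\prod_{i\in\Lambda}\|\Xi_i\|$. In each product some factor receives at most one derivative, and we attach the indicator to that factor. There are two cases.
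\begin{itemize}
\item If the factor receives no derivative, we get $\sigma_1(x_t\cdot y)$, which is within $C\delta$ of $V_0$.
\item If it receives $\partial_{t_i}$, we get $-K^{\Xi}_{x_t}(y)$, where $\Xi$ is conjugate to $\Xi_i$ by a rotation. This is within $C\|\Xi_i\|\delta$ of $V_0$.
\end{itemize}
The other factors form a homogeneous polynomial of degree $k-1$ in $y$. Let $V_1$ be the span of the spaces $y^\alpha V_0$ with $|\alpha|=k-1$, so that $\dim V_1\le Cr$. Then the integrand in \eqref{difference} is within $C\delta\prod_i\|\Xi_i\|$ of $V_1$. Integrating and using \eqref{moment}, we conclude that
\begin{equation}
\dist_{L_2(\mu)}\bigl(((I-J)^kF)_x,V_1\bigr)\le C\delta L^{-k}\le Cr^{-\frac{2k+1}{2d}+\epsilon}
\end{equation}
for every $x\in G_j$.
\end{proof}

\end{document}
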